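# Tight Bounds for Quantized Average Consensus via Mass Splitting with Optimal Transmission Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass splitting algorithm of Rikos and Hadjicostis reaches quantized average consensus on every strongly connected digraph. Each node forwards its mass with fixed probabilities, and with equal probabilities convergence can take exponential time. We determine how much is gained by choosing the probabilities with knowledge of the digraph. Suppose that there are $n$ nodes, the diameter is at most $D$ with $2\le D<n$, and the initial values lie in $\{0,\dots,K\}$ with $2\le K\le n^{O(1)}$. Then the optimal expected convergence time on the worst digraph is $\Theta(D^2\log n/\log^2D)$. In terms of $n$ alone it is $\Theta(n^2/\log n)$, and this order is attained by probabilities computed from two breadth-first searches and one linear system. For general $D$, the matching probabilities come from a fixed-point theorem. The lower bound holds on a tree, for every choice of probabilities, with initial values in $\{0,1,2\}$. A further explicit choice gives expected time $O(nD\log n)$ for arbitrary integer initial values.

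**Keywords:** Quantized average consensus, mass splitting, digraphs, convergence time, lower bounds, Markov chain design.

## I. INTRODUCTION

Networks of sensors and processors often have to compute the average of their measurements using messages of finite length. In *quantized average consensus*, the nodes start from integers and must all end within one quantization level of the average [1]. On undirected graphs, the running time of gossip protocols for this problem has been bounded through the meeting times of random walks [2], [3]. With Metropolis rates it is $O(n^2\log^2n)$ in continuous time [4].

Directed links make the problem harder, since two nodes cannot simply exchange values. Known approaches use surplus variables [5] or merge the masses that meet at a node [6]. In the *mass splitting* algorithm of Rikos and Hadjicostis [7], each node divides its mass into nearly equal integer pieces and forwards them independently at random. Variants of this rule remove oscillations [8] and serve as subroutines in scheduling and optimization [9], [10].

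The guarantees for mass splitting are exponential. The proof in [7] waits until all pieces occupy one node, and bounds the expected wait by $(1+\Delta)^{n(n-1)}$, where $\Delta$ is the largest out-degree. The analyses in [8], [9] rest on events of probability at least $(1+\Delta)^{-(n-1)}$. All of them take the transmission probabilities to be equal, although the algorithm of [7] allows any positive choice.

For linear averaging and for Markov chains, the best choice of weights is a classical question [11], [12]. The result closest to ours is due to Olesker-Taylor and Zanetti [13]. They weight a breadth-first search tree of an *undirected* graph and obtain a reversible chain with nearly uniform stationary distribution and mixing time $O(D^2\log n)$. On a digraph, an irreducible reversible chain need not exist. Mass splitting also asks for something other than mixing: the pieces must meet each other, and afterwards every node must receive one.

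In this paper we find the exact worst-case order of the convergence time under the best probabilities, for initial values of polynomial range. It is $D^2\log n/\log^2D$. In particular, every strongly connected digraph admits probabilities with time $O(n^2/\log n)$, and this cannot be improved. To our knowledge, these are the first polynomial guarantee for the algorithm on all digraphs and the first matching lower bound over all its probabilities. The probabilities are designed offline, and the iteration is unchanged. Our lower bound concerns this iteration: a different protocol that is given spanning trees can collect and redistribute the sum in $O(D)$ steps.

## II. PRELIMINARIES

Logarithms are natural, $a_+=\max(a,0)$, and $C,c$ denote positive absolute constants. The digraph $\mathcal G=(\mathcal V,\mathcal E)$ is static and strongly connected. It has $n$ nodes and diameter at most $D$, where $2\le D\le n-1$.

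We write $B(u,v)$ for the probability that $u$ sends a piece to $v$, so $B$ is the transpose of the matrix in [7]. A row-stochastic matrix $B$ is *admissible* if $B(u,v)>0$ exactly when $v=u$ or $v$ is an out-neighbor of $u$. The law of the $B$-chain started at $u$ is $\mathbb P_u$. The first visit to $v$ is at time $\tau_v\ge0$, and the first visit after time zero is at time $\tau_v^+$.

We use three standard results.

**(F1) Carne–Varopoulos bound** [14], [15, Ch. 13]. Let $Q$ be an irreducible nonnegative matrix with spectral radius $\rho$, and suppose that $\pi(u)Q(u,v)=\pi(v)Q(v,u)$ for a positive vector $\pi$. If $u,v$ are at distance $\ell$ in the graph of $Q$, then for $s\ge1$,
$$Q^s(u,v)\le2\sqrt{\pi(v)/\pi(u)}\;\rho^s e^{-\ell^2/(2s)}.$$
The usual statement is for stochastic $Q$. Applying it to $Q(u,v)\psi(v)/(\rho\psi(u))$, with $\psi$ the Perron vector, gives this form.

**(F2) Efron–Stein inequality** [16, Ch. 3]. If a function of $n$ independent variables changes by at most $b$ when one variable is changed, then its variance is at most $nb^2/2$.

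**(F3) Kakutani's theorem** [17]. A set-valued map from a simplex to itself, with closed graph and nonempty convex values, has a fixed point.

## III. PROBLEM FORMULATION

Node $v$ starts with an integer $y_v[0]$, and $q=\frac1n\sum_vy_v[0]$ is the average. We describe the algorithm of [7] in terms of $n$ labeled tokens. One token starts at each node and carries that node's value. The positions $X_i[k]$ of the tokens are independent $B$-chains.

At time $k$, node $v$ holds $z_v[k]$ tokens of total value $y_v[k]$. If $z_v[k]=0$, it keeps its previous state. Otherwise it sets its state to
$$q^s_v[k]=\lfloor y_v[k]/z_v[k]\rfloor$$
and redistributes $y_v[k]$ among its tokens in integer pieces that differ by at most one. We give the larger pieces to the tokens with smaller labels. This convention does not affect the law of the algorithm, because all pieces at a node are forwarded in the same way. The value of token $i$ after the splitting at time $k$ is $x_i[k]$.

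The *convergence time* $T$ is the least $k_0$ such that $q_v^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}$ for all $v$ and all $k\ge k_0$. For an integer $K\ge2$, let
$$\mathcal T(\mathcal G,B,K)=\max_{y[0]\in\{0,\dots,K\}^n}\mathbb E\,T .$$
Our main result is that, for every fixed $\kappa\ge1$ and all $2\le K\le n^\kappa$,
$$\max_{\mathcal G}\ \inf_{B}\ \mathcal T(\mathcal G,B,K)=\Theta\!\left(\frac{D^2\log n}{\log^2D}\right).\tag{1}$$
Here $\mathcal G$ ranges over strongly connected digraphs with $n$ nodes and diameter at most $D$, and $B$ ranges over admissible matrices. The implied constants depend only on $\kappa$. Propositions 5 and 9 prove the two halves of (1).

Two observations will be used later. Since each piece is forwarded according to $B$,
$$\mathbb E\,y_v[k]=\sum_uy_u[0]B^k(u,v),\qquad \mathbb E\,z_v[k]=\sum_uB^k(u,v).\tag{2}$$
Next, suppose that the initial values lie in $\{0,1,2\}$, that $q\ge1$, and that $y_v[0]=0$. The mass consists of at most $2n$ units, and the route of each unit is a $B$-chain. Node $v$ has the incorrect state $0$ until some unit reaches it. Hence
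$$\mathbb P(T\le t)\le2n\max_{u:\,y_u[0]>0}\mathbb P_u(\tau_v\le t).\tag{3}$$

## IV. DESIGN OF THE TRANSMISSION PROBABILITIES

The design draws the tokens toward a root $r$, where they meet. The bias is weak enough that the $n$ tokens together still reach every node.

Fix any node $r$, together with a shortest-path out-tree and a shortest-path in-tree rooted at $r$. For $v\ne r$, let $O_v$ be the out-tree path from $r$ to $v$, and let $I_v$ be the in-tree path from $v$ to $r$. Each has at most $D$ edges.

**Proposition 1.** *Every rooted tree with $N\ge2$ nodes has a probability vector $\mu$ on its non-root nodes such that $\sum_e1/\mu(\mathcal V_e)\le N-1$ along every path from the root. Here $\mathcal V_e$ is the set of nodes that the edge $e$ separates from the root.*

*Proof.* Suppose that a child of the root has a subtree with $N'$ nodes. Give this subtree mass $N'/(N-1)$. Place the mass on the child if $N'=1$, and distribute it by induction otherwise. The first edge of a path into the subtree contributes $(N-1)/N'$. The other edges contribute at most $(N'-1)(N-1)/N'$ in total. ∎

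The construction has three parameters: a probability vector $\nu$ on $\mathcal V\setminus\{r\}$, a rate $\gamma\in(0,1/2]$, and a number $\varepsilon\in(0,1)$. We put $\theta=1-\gamma$.

**Step 1. Circulation.** A *circulation* is a nonnegative function $f$ on the edges and self-edges such that $\sum_vf(u,v)=\sum_vf(v,u)$ for every $u$. We denote this common value by $f(u)$.

Fix a circulation $f_0$ of total mass one that is positive on every edge and self-edge. For example, normalize a sum of closed walks that covers them all. Let $\mu^O,\mu^I$ be given by Proposition 1 for the two trees, and set
$$w=\tfrac13(\mu^O+\mu^I+\nu),\qquad f=f_0+\sum_{v\ne r}w_v(\mathbf 1_{O_v}+\mathbf 1_{I_v}).$$
This is a directed counterpart of the weighted tree in [13]. Each closed walk $O_vI_v$ has at most $2D$ edges and leaves $r$ once. Therefore
$$F:=\sum_uf(u)\le3D,\qquad1\le f(r)\le2.\tag{4}$$
Proposition 1 also gives
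$$\sum_{e\in O_v}\frac1{f(e)}\le3n,\qquad\sum_{e\in I_v}\frac1{f(e)}\le3n.\tag{5}$$

**Step 2. Potential.** Let $P(u,v)=f(u,v)/f(u)$. Solve the linear system
$$h(r)=1,\qquad h(u)=\theta\,Ph(u)\quad(u\ne r).$$
Its solution is $h(u)=\mathbb E^P_u[\theta^{\tau_r}]\in(0,1]$.

**Step 3. Bias.** Set
$$B(u,v)=\theta\,P(u,v)\frac{h(v)}{h(u)}\quad(u\ne r),\qquad B(r,v)=\varepsilon P(r,v)h(v)\quad(v\ne r),$$
and assign the remaining probability at $r$ to $B(r,r)$. The matrix $B$ is admissible. Away from $r$, it is the Doob transform of $P$ by $h$.

**Example 1.** The following standard digraph shows why a design is needed. Take the path $v_1\to\dots\to v_n$ and add an edge from every $v_j$, $j\ge2$, to $v_1$. Put the value $0$ on the last $\lfloor n/2\rfloor$ nodes and $2$ on the others.

With equal probabilities, a walk that enters the second half reaches $v_n$ before $v_1$ with probability $2^{1-\lfloor n/2\rfloor}$. By (3), $\mathbb P(T\le t)\le2nt\,2^{1-\lfloor n/2\rfloor}$, so $\mathbb ET=\Omega(2^{n/2}/n)$. With the probabilities of Proposition 5(b) below, the same input takes expected time $O(n^2/\log n)$.

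## V. CONVERGENCE WITH THE DESIGNED PROBABILITIES

Call the tokens *balanced* if all their values lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$. Balanced tokens stay balanced. From then on, a node that has held a token has a correct state forever.

We first reduce balancing to the meeting of two walks, an idea used for gossip in [2], [3]. Let $m_t(u,v)$ be the probability that independent $B$-chains started at $u$ and $v$ occupy different nodes at all times $0,\dots,t$.

**Proposition 2.** *For initial values in $\{0,\dots,K\}$, the tokens fail to be balanced at time $t$ with probability at most $2(nK)^2\max_{u,v}m_t(u,v)$.*

*Proof.* Fix an integer $L\in[0,K]$, and for $0\le k\le t$ put
$$Z_k=\sum_{i,j}(x_i[k]-L)_+\,(L-x_j[k])_+\;m_{t-k}(X_i[k],X_j[k]).$$
After splitting, no node has pieces strictly on both sides of $L$. Consequently, splitting cannot increase the sum of $(x_i-L)_+$ at a node, nor the sum of $(L-x_i)_+$. This gives
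$$Z_{k+1}\le\sum_{i,j}(x_i[k]-L)_+(L-x_j[k])_+\,m_{t-k-1}(X_i[k+1],X_j[k+1]).$$
In every nonzero term, tokens $i$ and $j$ occupy different nodes at time $k$. The conditional expectation of the right side is therefore $Z_k$. Thus $\mathbb EZ_t\le Z_0\le(nK)^2\max m_t$.

If there are tokens strictly on both sides of $L$ at time $t$, then $Z_t\ge1$. Since the average is $q$, unbalanced tokens have this property for $L=\lfloor q\rfloor$ or for $L=\lceil q\rceil$. ∎

**Proposition 3.** *Let $B$ be admissible and $0<\gamma\le1/2$. Suppose that $\phi:\mathcal V\to[1,\Phi]$ satisfies $\phi(r)=1$ and*

1. $B\phi(v)\le(1-\gamma)\phi(v)$ *for* $v\ne r$;
2. $B\phi(r)\le1+\gamma/2$;
3. $\mathbb P_r(\tau_v<\tau_r^+)\ge\gamma/n$ *for* $v\ne r$.

*Then $\mathcal T(\mathcal G,B,K)\le C\gamma^{-1}\log(nK\Phi)$. If in addition $B\phi(r)\le1+\gamma/(2n)$, then $\mathbb ET\le C\gamma^{-1}\log(n\Phi)$ for all integer initial values.*

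*Proof.* Of two distinct nodes, at least one is not $r$. Since $(1-\gamma)(1+\gamma/2)\le e^{-\gamma/2}$, induction on $t$ gives $m_t(u,v)\le\phi(u)\phi(v)e^{-\gamma t/2}$. By Proposition 2, the tokens are balanced at time $t$ except with probability $2(nK\Phi)^2e^{-\gamma t/2}$.

We next bound the time needed to visit all nodes, starting from arbitrary token positions. For one token, let $N_k$ count its visits to $r$ at times $0,\dots,k-1$. The process
$$\phi(X[k])\,(1-\gamma)^{-(k-N_k)}(1+\gamma/2)^{-N_k}$$
is a supermartingale. Markov's inequality gives $\mathbb P(N_t\le t/2)\le\Phi e^{-\gamma t/4}$.

If $N_t>t/2$, the token completes at least $\lfloor t/2\rfloor$ excursions from $r$ by time $t$, where a step from $r$ to itself counts as an excursion. All excursions of all tokens are independent and identically distributed. By condition 3, the first $\lfloor t/2\rfloor$ excursions of the $n$ tokens all miss a given $v\ne r$ with probability at most $e^{-\gamma\lfloor t/2\rfloor}$. For $t\ge2$, it follows that
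$$\mathbb P(\text{some node is not visited within $t$ steps})\le2n\Phi e^{-\gamma t/4}.\tag{6}$$
Applying (6) from time $t$ onward gives $\mathbb P(T>2t)\le4(nK\Phi)^2e^{-\gamma t/4}$. The first claim follows by summing over $t$.

For the second claim, put $W=1+\sum_i(\phi(X_i)-1)\in[1,n\Phi]$. If some token is away from $r$, then $W\le\sum_{i:X_i\ne r}\phi(X_i)$. The expected change of $W$ in one step is then at most $-\gamma W+\gamma/2\le-\gamma W/2$. So all tokens are at $r$ simultaneously by time $t$, except with probability $n\Phi e^{-\gamma t/2}$. At that moment they become balanced, whatever their values. We conclude with (6) as before. ∎

We will apply Proposition 3 with $\phi=1/h$. The main task is to show that $h$ is nowhere too small. Let $P^*(u,v)=f(v,u)/f(u)$ be the time reversal of $P$, and define
$$h^*(u)=\mathbb E_u^{P^*}[\theta^{\tau_r}],\qquad\Lambda=\max_v\log\frac1{h(v)h^*(v)}.$$

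**Proposition 4.** *The construction of Section IV has the following properties.*

*(i) For every $\nu$, we have $\Lambda\le12\sqrt{\gamma nD}$.*

*(ii) For each $\gamma$ there is a $\nu$ such that $\Lambda\le12D\sqrt\gamma$.*

*(iii) The function $\phi=1/h$ takes values in $[1,e^\Lambda]$. It satisfies $B\phi=(1-\gamma)\phi$ away from $r$, and $B\phi(r)\le1+3D\varepsilon\gamma$.*

*(iv) For $v\ne r$, we have $\mathbb P_r(\tau_v<\tau_r^+)\ge\varepsilon e^{-\Lambda}/(12n)$.*

*Proof.* We start with a discrete form of Moser's logarithmic estimate [18]. For an edge $e=(u,v)$, put
$$\delta(e)=\Big(\log\frac{h(v)}{h(u)}\Big)_+,\qquad\delta^*(e)=\Big(\log\frac{h^*(u)}{h^*(v)}\Big)_+.$$
Since $f$ is a circulation, $\sum_{u,v}f(u,v)\log(h(v)/h(u))=0$. The inequality $e^s-1-s\ge s_+^2/2$ then gives
$$\frac12\sum_ef(e)\delta(e)^2\le\sum_uf(u)\Big(\frac{Ph(u)}{h(u)}-1\Big)\le(\theta^{-1}-1)F\le6\gamma D.$$
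Here we used (4) and the fact that $Ph/h$ equals $\theta^{-1}$ away from $r$ and is at most one at $r$. The same argument applies to $P^*$, so
$$\sum_ef(e)\big(\delta(e)^2+\delta^*(e)^2\big)\le24\gamma D.\tag{7}$$
Telescoping along the two tree paths, we also have
$$\log\frac1{h(v)h^*(v)}\le\sum_{e\in I_v}\delta(e)+\sum_{e\in O_v}\delta^*(e).\tag{8}$$

(i) By the Cauchy–Schwarz inequality, (5) and (7), the right side of (8) is at most $\sqrt{6n\cdot24\gamma D}$.

(ii) Define
$$A_v(\nu)=\sum_{e\in I_v}\delta(e)^2+\sum_{e\in O_v}\delta^*(e)^2.$$
This is continuous in $\nu$, because $f\ge f_0$. Map $\nu$ to the set of probability vectors supported on the maximizers of $v\mapsto A_v(\nu)$. By (F3), some $\nu$ is supported on its own maximizers. For this $\nu$, (7) gives
$$\max_vA_v=\sum_v\nu_vA_v\le3\sum_vw_vA_v\le72\gamma D.$$
The right side of (8) has at most $2D$ terms, so it is at most $\sqrt{2D\cdot72\gamma D}$.

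(iii) The range of $\phi$ and the identity away from $r$ follow from the definitions. At the root,
$$B\phi(r)=1+\varepsilon\sum_uP(r,u)(1-h(u))\le1+\varepsilon\gamma\sum_uP(r,u)\,\mathbb E_u^P\tau_r.$$
The last sum is at most the mean return time of $P$ to $r$, which is $F/f(r)\le3D$.

(iv) Consider a trajectory of $s$ steps from $r$ to $v$ that visits neither node in between. Its $B$-probability is $\varepsilon\theta^{s-1}h(v)$ times its $P$-probability. Its $P$-probability is $f(v)/f(r)$ times the $P^*$-probability of the reversed trajectory. Summing over trajectories,
$$\mathbb P_r(\tau_v<\tau_r^+)\ge\varepsilon h(v)\frac{f(v)}{f(r)}\,\alpha,\qquad\alpha=\mathbb E^{P^*}_v[\theta^{\tau_r};\,\tau_r<\tau_v^+].$$
Let $\beta=\mathbb P^{P^*}_v(\tau_r<\tau_v^+)$. The strong Markov property gives $h^*(v)\le\alpha+(1-\beta)h^*(v)$, so $\alpha\ge\beta h^*(v)$.

Finally, let $\xi(u)=\mathbb P^{P^*}_u(\tau_v<\tau_r)$. Then $\xi(r)=0$, $\xi(v)=1$, and $\xi=P^*\xi$ at all other nodes. Hence
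$$f(v)\beta=\sum_uf(u)\xi(u)(\xi-P^*\xi)(u)=\frac12\sum_{u,u'}f(u,u')\big(\xi(u)-\xi(u')\big)^2\ge\frac1{6n}.$$
The second equality uses that $f$ is a circulation. The inequality is Cauchy–Schwarz along $O_v$, together with (5). Since $f(r)\le2$, the claim follows. ∎

**Proposition 5 (upper bounds).** *Let $\mathcal G$ be strongly connected, with $n$ nodes and diameter at most $D$, where $2\le D<n$. For each of the following guarantees there is an admissible matrix $B$, independent of $K$ and of the initial values.*

*(a) $\mathcal T(\mathcal G,B,K)\le C\,D^2\log(nK)/\log^2D$ for all $K\ge2$.*

*(b) $\mathcal T(\mathcal G,B,K)\le C\,nD\log(nK)/\log^2n$ for all $K\ge2$.*

*(c) $\mathbb ET\le C\,nD\log n$ for all integer initial values.*

*The matrices in (b) and (c) are given by Steps 1–3 with uniform $\nu$.*

*Proof.* Put $M=D$ for (a) and $M=n$ for (b), and choose
$$\gamma=\frac{\log^2M}{576\,MD},\qquad\varepsilon=\frac1{6D}.$$
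Take $\nu$ from Proposition 4(ii) in case (a), and uniform in case (b). In both cases $\Lambda\le\frac12\log M$. Proposition 4(iii) gives conditions 1 and 2 of Proposition 3, with $\Phi=\sqrt M$. Since $\log^2M\le8\sqrt M$, Proposition 4(iv) gives
$$\mathbb P_r(\tau_v<\tau_r^+)\ge\frac1{72\,nD\sqrt M}\ge\frac\gamma n.$$
Proposition 3 now yields (a) and (b).

For (c), take $\gamma=1/(576nD)$ and $\varepsilon=1/(6nD)$. Then $\Lambda\le1/2$ and $B\phi(r)\le1+\gamma/(2n)$. Also $\varepsilon e^{-\Lambda}/(12n)\ge\gamma/n$. The second part of Proposition 3 applies. ∎

## VI. LOWER BOUND FOR ALL TRANSMISSION PROBABILITIES

Put $d=\lfloor D/2\rfloor\ge D/3$ and $m=\lfloor(n-1)/d\rfloor\ge2$. Let $\mathcal S$ be the tree formed by a hub $o$ and $m$ paths of $d$ nodes attached to it, which we call *legs*. The remaining nodes, fewer than $d$, form one extra path attached to $o$. All links are bidirectional. The diameter is $2d\le D$, and $n\le2md$.

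Throughout this section, $B$ is an arbitrary admissible matrix on $\mathcal S$. Since $\mathcal S$ is a tree, $B$ is reversible with respect to its stationary distribution $\pi$.

**Proposition 6.** *$\mathcal T(\mathcal S,B,2)\ge cD^2/\log n$.*

*Proof.* Put $\ell=\lceil d/4\rceil$, and let $u_i$ be the node at depth $\ell$ in leg $i$.

Suppose first that $\pi(u_i)\le\pi(o)$ for some $i$. Put $0$ on leg $i$ and $2$ elsewhere, and let $v=u_i$. Then $q\ge1$, and all mass must pass through $o$ to reach $v$.

Otherwise, put $2$ on the nodes of depth at least $\ell$ in the $m$ legs and $0$ elsewhere, and let $v=o$. The twos outnumber the zeros by at least $m(d-2\ell+2)-d\ge0$, so again $q\ge1$. All mass must pass through some $u_i$ to reach $v$.

In both cases, (F1) gives $\mathbb P_u(\tau_v\le t)\le2te^{-\ell^2/(2t)}$ for $t\ge1$ and every $u$ with positive initial value. Take $t=\lfloor\ell^2/(12\log n)\rfloor\le n^2$. By (3), $\mathbb P(T\le t)\le4n^{-3}\le1/2$, which also holds if $t=0$. Hence $\mathbb ET\ge(t+1)/2\ge\ell^2/(24\log n)$. ∎

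**Remark 1.** Proposition 6 also holds for the non-oscillating variant [8, Algorithm 1], with any admissible probabilities. That variant doubles the initial masses and retains one piece at each node. The route of a unit of mass is then a $B$-chain with pauses, so (3) holds with $4n$ in place of $2n$. The proof goes through because $8n^{-3}\le1/2$. Thus that variant also needs time $\Omega(n^2/\log n)$ in the worst case.

Proposition 6 matches Proposition 5(a) when $D$ is at least a fixed power of $n$. For smaller $D$ we must exploit the large number of legs. We show that each leg is either hard to penetrate or slow to leave.

Number the nodes of leg $i$ by their depths $1,\dots,d$. Let $a_i$ be the probability that a walk started at depth $1$ visits depth $d$ before $o$. Let $Q_i$ be the restriction of $B$ to the leg, and write its spectral radius as $e^{-\sigma_i}$, with $\sigma_i>0$.

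**Proposition 7.** *Every leg satisfies $a_i\le d^{-4}$ or $\sigma_i\le64\,d^{-2}\log^2d$.*

*Proof.* The first inequality is trivial if $d=1$. Let $d\ge2$ and suppose that the second one fails. Then $\sigma=\sigma_i$ satisfies $\sqrt\sigma\ge4\log d/(d-1)$.

Let $\Gamma=\sum_{s\ge0}Q_i^s$. We have $\Gamma(1,d)\ge a_i$. We also have $\Gamma(d,1)\ge1$, because a walk must visit depth $1$ in order to leave the leg. Apply (F1) in both directions, so that the factors involving $\pi$ cancel. Using $\sigma s/2+(d-1)^2/(2s)\ge(d-1)\sqrt\sigma$, we get
$$\sqrt{a_i}\le2\sum_{s\ge1}e^{-\sigma s-(d-1)^2/(2s)}\le\frac4\sigma e^{-(d-1)\sqrt\sigma}\le\frac{(d-1)^2}{4\log^2d}\,d^{-4}\le d^{-2}.\qquad∎$$

The units of mass do not move independently. The next two properties, valid on any digraph, take the place of independence.

**Proposition 8.** *Let the initial values lie in $\{0,1,2\}$.*

*(i) For every node $v$, with the convention $0^0=1$,*
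$$\mathbb P\big(y_v[k]=0\text{ for all }k\le t\big)\ge\prod_u\mathbb P_u(\tau_v>t)^{y_u[0]}.$$

*(ii) Replacing the trajectory of one token changes the vector $y[k]$ by at most $8k+4$, and the vector $z[k]$ by at most $2$, in the $\ell_1$ norm.*

*Proof.* (i) Let $g_s(u)=\mathbb P_u(\tau_v>s)$. Then $g_s(v)=0$, and $g_s=Bg_{s-1}$ away from $v$. Put
$$H_k=\mathbf 1\{y_v[j]=0\text{ for all }j\le k\}\prod_ug_{t-k}(u)^{y_u[k]}.$$
If the indicator in $H_k$ is zero, then $H_k=H_{k+1}=0$. Otherwise,
$$H_{k+1}=\prod_ig_{t-k-1}(X_i[k+1])^{x_i[k]}.$$
Given the past, these factors are independent. Their exponents are nonnegative integers, and are zero for tokens currently at $v$. Jensen's inequality therefore shows that $H_k$ is a submartingale. The claim is the inequality $\mathbb EH_t\ge H_0$.

(ii) For a fixed group of tokens, each piece is a nondecreasing function of the group's total. So changing the total by $b$ changes the vector of pieces by exactly $|b|$ in $\ell_1$. In particular, splitting within a fixed partition of the tokens does not increase $\ell_1$ distances.

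Now compare splitting a group that contains token $j$ with splitting it after $j$ has been set aside. In the first case, the other tokens receive precisely the prescribed split of whatever $j$ does not take. All values lie in $\{0,1,2\}$. So the two outcomes differ by at most $2$ at token $j$, and by at most $2$ in total at the other tokens. Moving $j$ from one group to another therefore changes the outcome of a splitting by at most $8$.

By induction, the two vectors $x[k]$ differ by at most $8k$. The different position of token $j$ adds at most $4$ to the difference in $y[k]$, and at most $2$ to the difference in $z[k]$. ∎

**Proposition 9 (lower bound).** *For all $2\le D<n$ and every admissible matrix $B$ on $\mathcal S$,*
$$\mathcal T(\mathcal S,B,2)\ge c\,\frac{D^2\log n}{\log^2D}.$$

*Proof.* If $m<(2d)^{100}$, then $n\le2md\le D^{101}$, and Proposition 6 gives the claim. Assume that $m\ge(2d)^{100}$, and put
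$$t=\left\lfloor\frac{d^2\log m}{1000\log^2(2d)}\right\rfloor.$$
Then $m\ge2^{100}$, $n\le m^{1.01}$ and $t+1\le m^{0.03}$. We will find initial values and a random variable $Y$ such that:

- $Y=0$ whenever $T\le t$;
- $\mathbb EY\ge m^{0.9}/4$;
- replacing one token's trajectory changes $Y$ by at most $8(t+1)^2$.

The trajectories are independent, so (F2) and Chebyshev's inequality will give
$$\mathbb P(T\le t)\le\frac{32n(t+1)^4}{m^{1.8}/16}\le512\,m^{-0.67}\le\frac12.$$
Then $\mathbb ET\ge(t+1)/2$, which is the claim. By Proposition 7, one of the following two cases holds.

*Case 1: at least $m/2$ legs have $\sigma_i\le64d^{-2}\log^2d$.* Choose a set $J$ of these legs whose size is even and at least $m/3$. The largest row sum of $Q_i^t$ is at least $e^{-\sigma_it}\ge m^{-0.1}$. So each leg $i\in J$ has a node $u_i$ from which the walk stays in the leg for $t$ steps with probability at least $m^{-0.1}$.

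Take signs $\chi_i=\pm1$, $i\in J$, with sum zero. Give $u_i$ the value $1+\chi_i$, and give all other nodes the value $1$. Then $q=1$. Define
$$Y=\sum_{i\in J}\chi_i\sum_{v\in\text{leg }i}\big(y_v[t]-z_v[t]\big).$$
If $T\le t$, then $y_v[t]\ge z_v[t]$ for every $v$. Both sides sum to $n$, so equality holds everywhere and $Y=0$.

By (2),
$$\mathbb EY=\sum_{i,j\in J}\chi_i\chi_j\,\mathbb P_{u_j}(X[t]\in\text{leg }i).$$
Average this over all sign vectors with sum zero. For $i\ne j$, the average of $\chi_i\chi_j$ is $-1/(|J|-1)$. Hence some choice of signs gives
$$\mathbb EY\ge|J|\,m^{-0.1}-\frac{|J|}{|J|-1}\ge\frac{m^{0.9}}4.$$
By Proposition 8(ii), one trajectory changes $Y$ by at most $8t+6$.

*Case 2: at least $m/2$ legs have $a_i\le d^{-4}$.* Fewer than $m/4$ legs receive probability more than $4/m$ from the hub. So we can choose a set $J$ of $\lceil m/4\rceil$ legs, each of which has $a_i\le d^{-4}$ and receives probability at most $4/m$ from the hub.

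Put $0$ on these legs and $2$ elsewhere, so that $q\ge1$. Let $Y$ count the legs in $J$ whose end node has zero mass at all times $0,\dots,t$. Such a node has state $0$ at time $t$, so $T\le t$ implies $Y=0$.

A walk started outside leg $i\in J$ enters it with probability at most $4/m$ per step. After each entry, it reaches the end node before the hub with probability $a_i$. It therefore reaches the end node within $t$ steps with probability at most $p=4t/(md^4)\le1/2$. By Proposition 8(i), each leg in $J$ is counted with probability at least
$$(1-p)^{2n}\ge e^{-4np}\ge e^{-32t/d^3}\ge m^{-0.1}.$$
Hence $\mathbb EY\ge m^{0.9}/4$. By Proposition 8(ii), one trajectory changes $Y$ by at most $\sum_{k=0}^t(8k+4)=4(t+1)^2$. ∎

Propositions 5(a) and 9 together prove (1).

## VII. CONCLUSIONS

We have determined how far mass splitting can be accelerated through its transmission probabilities. For initial values of polynomial range, the best choice has worst-case expected time $\Theta(D^2\log n/\log^2D)$. Over all digraphs with $n$ nodes this is $\Theta(n^2/\log n)$, and an explicit choice attains it. For unrestricted integer values, the worst case over these digraphs lies between $\Omega(n^2/\log n)$ and $O(n^2\log n)$.

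Two questions remain. The first is the exact order for unrestricted values. The second is whether the bound of Proposition 5(a) can be attained by probabilities computable in polynomial time, since our proof obtains them from a fixed-point theorem.
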